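# Scheduling with two resources: absolute ratio 2+ε and asymptotic ratio 1.672

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with arbitrary processing times are to be scheduled without preemption so as to minimize the makespan. The only constraints are the capacities of two renewable resources. For unit processing times this is two-dimensional vector packing, for which Kellerer and Kotov obtained the absolute ratio 2. For arbitrary processing times the best ratio we know of is the bound 3 of Garey and Graham from 1975. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with absolute ratio $2+\varepsilon$. The ratio improves to $7/4+\varepsilon$ if the demands have a polynomially bounded common denominator. A second polynomial time algorithm has makespan at most $1.672$ times the preemptive optimum plus a constant multiple of the longest processing time.

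*Keywords:* Resource constrained scheduling; Vector packing; Worst-case analysis

## 1. Introduction

An instance of *scheduling with two resources* consists of $n$ jobs. Job $j$ has a rational processing time $p_j>0$ and a nonzero rational demand $v_j=(x_j,y_j)\in[0,1]^2$. Every job has to run without interruption. Any set of jobs may run at the same time, provided that its demands add up to at most $(1,1)$. We write $C^*$ for the minimum makespan, $C^H$ for the makespan of the algorithm under discussion, and $p_{\max}$ for the longest processing time.

If all processing times are one, the time slots are bins and the problem is two-dimensional vector packing. Hence no polynomial time algorithm has absolute ratio below $3/2$, unless $P=NP$. Under the same assumption there is no asymptotic approximation scheme (see Woeginger [13] and the corrected proof by Ray [12]). Kellerer and Kotov [7] found an $O(n\log n)$ algorithm with absolute ratio 2 for the packing problem. Bansal, Eliáš and Khan [2] reached the absolute ratio $3/2+\varepsilon$, and Kulik, Mnich and Shachnai [9] the asymptotic ratio $4/3+\varepsilon$.

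Less is known for arbitrary processing times. Garey and Graham [5] proved that list scheduling has ratio 3. Better bounds exist when all jobs have the same demand for the second resource, so that this resource just counts machines. For that case Niemeier and Wiese [11] obtained $2+\varepsilon$, and Jansen and Rau [6] obtained $3/2+\varepsilon$. Small demands are the subject of [1]. For two general resources we are not aware of any absolute ratio below 3. The asymptotic ratio $2+\varepsilon$, with an additive multiple of $p_{\max}$, follows by dividing the jobs according to their larger demand and applying the scheme of Kenyon and Rémila [8] to each part.

We improve both bounds. Put

$$\rho(\lambda)=2-\frac{(1-\lambda)^2}{4(1+\lambda)}\qquad(0\le\lambda\le1).$$

This function increases from $7/4$ to $2$. For every fixed $\varepsilon>0$ our main algorithm runs in polynomial time and satisfies

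$$C^H\le\bigl(\rho(p_{\max}/C^*)+\varepsilon\bigr)\,C^*\le(2+\varepsilon)\,C^*.$$

Thus the guarantee of Kellerer and Kotov extends, up to $\varepsilon$, to arbitrary processing times. It can be beaten whenever $p_{\max}/C^*$ is bounded away from one. If the demands have a polynomially bounded common denominator, we obtain the absolute ratio $7/4+\varepsilon$ with no condition on the processing times. A second algorithm has asymptotic ratio $1.672$, even against the preemptive optimum. The running times are polynomials of very high degree.

The usual lower bounds cannot yield these results. Take $2k$ unit jobs with demand $(\frac12+\xi,\xi)$ and $k$ unit jobs with demand $(\xi,1)$, where $\xi>0$ is small. The total work on either resource is about $k$. No two jobs can run together, so $C^*=3k$. Gaps of this kind are discussed in [3,7].

The methods for unit jobs meet two further obstacles. First, rounding the demands can separate two jobs which together fill both resources, and this may cost a factor 2. In [2] such pairs are recovered by a matching. With unequal processing times a job may need many partners, one after another. Second, rounding a linear program leaves some jobs over. A single one of them may be nearly as long as the optimal schedule, so we cannot simply append them.

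To deal with the first obstacle, we arrange the overlaps of a fractional schedule in a forest, cut the forest into light trees, and round each tree with one common threshold. Enough overlap survives for list scheduling to exploit it. To deal with the second, we run the leftover jobs alongside jobs that have to be moved in any case. These are ordered so that the room they leave is nested, an idea taken from the treatment of big items in [7].

Other ingredients are also borrowed. Creating slack in one coordinate, rounding that coordinate and applying linear grouping [4] to the other follows [2]. Separating long from short jobs and enumerating the positions of the largest long ones is standard; see [6,11]. Fractional variables of basic solutions are counted as in [10].

## 2. Algorithm and analysis

We fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer and set $\delta=\varepsilon^3/100$. Inequalities between vectors are meant coordinatewise. The *size* of job $j$ is $s_j=x_j+y_j$. For a set $S$ of jobs, $p(S)$, $x(S)$, $y(S)$ and $v(S)$ denote the corresponding sums, and $A(S)=\sum_{j\in S}p_js_j$ is the *area* of $S$. The area of the whole instance is at most $2C^*$.

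A job is *thin* if $v_j\le(\delta,\delta)$, and *wide* otherwise. Fewer than $2/\delta$ wide jobs can run together. A job is *big* if $x_j>\frac12$ or $y_j>\frac12$. At most two big jobs can run together. If two of them can, we call them *compatible*. In that case one of them, always denoted by $a$, has $x_a>\frac12>y_a$, and the other, denoted by $b$, has $y_b>\frac12>x_b$. The compatible pairs therefore form a bipartite graph. An *overlap* of a set of big jobs gives a weight $f_{ab}\ge0$ to each compatible pair, such that the pairs containing a job $j$ have total weight at most $p_j$.

A *box* is a time interval together with a *capacity* $R=(X,Y)\in[0,1]^2$. Jobs scheduled in a box must start and finish inside it, and may together use at most $R$ at any time. *List scheduling* starts a waiting job whenever one fits.

We begin with three applications of list scheduling. The second is in the spirit of the two-processor bound in [5].

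**Lemma 1.** *A set $S$ of jobs can be scheduled with makespan at most $2A(S)+\max_{j\in S}p_j$.*

**Proof.** Run the jobs with $s_j>\frac12$ one after another. This takes at most twice their area. Apply list scheduling to the others, under the constraint that the running jobs have total size at most one. As long as a job waits, the total size exceeds $\frac12$. Hence the last start is delayed by at most twice the area of these jobs. □

**Lemma 2.** *Let $f$ be an overlap of a set $P$ of big jobs. List scheduling of $P$ has makespan at most $p(P)-\frac12\sum f_{ab}$.*

**Proof.** Let $t$ be the total time during which two jobs run. The makespan is $p(P)-t$. Let $U$ be the set of jobs that never run alone, so that $p(U)\le2t$.

Suppose that two compatible jobs both run alone at some time. At the earlier of these times the other job is waiting although it fits, which is impossible. Thus $U$ meets every compatible pair, and $\sum f_{ab}\le p(U)\le2t$. □

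**Lemma 3.** *Consider a box of length $\tau>0$ and capacity $(X,Y)$. Let $S$ be a set of thin jobs with $p_j\le\mu$ and $\sum_{j\in S}p_jv_j\le\tau(X,Y)$. In polynomial time we can schedule $S$ in the box, except for jobs of total area at most $2\varepsilon\tau+3\mu$.*

**Proof.** Remove jobs in non-increasing order of $x_j/s_j$ until their area reaches $\varepsilon\tau$. Then do the same for $y_j/s_j$. The removed area is at most $2\varepsilon\tau+4\delta\mu$. If no job remains, we are done. Otherwise let $\alpha$ and $\beta$ be the largest values of $x_j/s_j$ and $y_j/s_j$ in the remaining set $S'$. Then

$$\sum_{j\in S'}p_jx_j\le\tau(X-\varepsilon\alpha),\qquad \sum_{j\in S'}p_jy_j\le\tau(Y-\varepsilon\beta).$$

Round $x_j/s_j$ up to a multiple of $\varepsilon\alpha/4$ and $y_j/s_j$ up to a multiple of $\varepsilon\beta/4$, leaving zeros unchanged. This gives at most $25/\varepsilon^2$ classes. Let class $c$ have area $A_c$ and rounded ratios $(\alpha_c,\beta_c)\le(\alpha,\beta)$.

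Run all classes in parallel. Within class $c$ use list scheduling, with the total size limited to $A_c/\tau+2\delta$. While a job of this class waits, the running size of the class exceeds $A_c/\tau$. So all jobs start before time $\tau$. Since $A(S')\le2\tau$, the use of the first resource never exceeds

$$\sum_c\alpha_c\Bigl(\frac{A_c}{\tau}+2\delta\Bigr)\le X-\varepsilon\alpha+\frac{\varepsilon\alpha}{4}\cdot2+\frac{50\delta\alpha}{\varepsilon^2}=X.$$

The same holds for the second resource. Finally remove the jobs still running at time $\tau$. Their total size is at most 2, so their area is at most $2\mu$. □

Next we define the relaxation that guides the algorithm. A *piece* in a box of capacity $R$ consists of a length $t>0$, a set $G$ of wide jobs and an amount $u_j\ge0$ of each thin job, such that

$$t\,v(G)+\sum_j u_jv_j\le tR. \tag{1}$$

Empty pieces are allowed. A *fractional schedule* is a collection of pieces with the following properties:

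- The lengths of the pieces in a box add up to the length of the box.
- Each wide job $j$ belongs to pieces of total length $p_j$.
- The amounts of each thin job $j$ add up to $p_j$.

One piece for each box and each set $G$ with $|G|<2/\delta$ suffices. So a fractional schedule, if one exists, can be found by a linear program of polynomial size. When we cut a piece, its thin amounts are divided proportionally. A wide job in a piece of length $t$ is said to have a *part* of length $t$ there.

A piece is *tight* if $R-v(G)\le(\delta,\delta)$. A fractional schedule is *safe* if every tight piece has $|G|\le1$. A piece from which a wide job has been taken out is never tight.

The following lemma finds overlap in a fractional schedule.

**Lemma 4.** *Select some pieces of a fractional schedule, and let the other pieces have total length $\Lambda$. Let $\varphi$ be the total length of the selected pieces with two big jobs. For a big job $j$, let $q_j$ be the fraction of $p_j$ that lies in selected pieces. Then we can find an overlap $f$ with*

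$$\sum f_{ab}\min\{q_a,q_b\}\ge\frac{\varphi^2}{\varphi+2\Lambda},$$

*where the right-hand side is read as zero if $\varphi=0$.*

**Proof.** Let $f_{ab}$ be the total length of the selected pieces containing $a$ and $b$. The pairs containing $j$ have weight at most $q_jp_j$, so $f$ is an overlap, and $\sum f_{ab}=\varphi$. The sums below run over pairs of positive weight.

No piece contains two jobs with $x_j>\frac12$. Therefore

$$\sum f_{ab}\Bigl(\frac1{q_a}-1\Bigr)\le\sum_a(1-q_a)p_a\le\Lambda.$$

The same bound holds with $q_b$ in place of $q_a$. Since

$$\frac1{\min\{q_a,q_b\}}\le1+\Bigl(\frac1{q_a}-1\Bigr)+\Bigl(\frac1{q_b}-1\Bigr),$$

we get $\sum f_{ab}/\min\{q_a,q_b\}\le\varphi+2\Lambda$. The Cauchy–Schwarz inequality gives the claim. □

Both of our algorithms call the procedure below. Its input consists of:

- a set $S$ of jobs with $p_j\le\mu(N)$, whose big jobs have total processing time at most 4;
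- an overlap $f$ of the big jobs, and numbers $r_j\in[0,1]$ that vanish unless $j$ is big;
- a safe fractional schedule for the reduced processing times $(1-r_j)p_j$, in at most $N$ boxes of total length at most 4.

Here $N$ is a constant, and $\mu(N)>0$ is defined in Step R3. The procedure sets aside two sets of jobs. The *pool* receives big jobs, and the *reserve* collects the losses from rounding.

**Procedure Round.**

**R1.** Move all thin amounts of the tight pieces to the reserve. From every other piece move the fraction $\varepsilon$ of each thin amount to the reserve. A non-tight piece in a box of capacity $(X,Y)$ is called *$x$-loose* if $X-x(G)>\delta$, and *$y$-loose* otherwise.

**R2.** Let $\eta=\varepsilon\delta^2/2$. Classify the parts in $x$-loose pieces by the value $\bar x=\eta\lceil x_j/\eta\rceil$. Lay the parts of each class end to end in non-increasing order of $y_j$. Divide them into *groups* of length $\varepsilon\eta$, the last one possibly shorter, cutting pieces where necessary.

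The *type* of a group is $(\bar x,\bar y)$, where $\bar y$ is the smallest $y_j$ in the group. Replace every part by a *slot* of the same length whose demand is the type of its group. Move the parts of the first group of each class to the reserve. The parts of every other group will use the slots of the preceding group. Treat the $y$-loose pieces in the same way, with the coordinates exchanged.

**R3.** In each box, join the loose pieces whose slots come from the same multiset of groups into one time interval, called a *segment*. Each member of the multiset gives a *lane*, which extends over the segment and has the type of the group as its capacity. The capacity that remains beside the lanes is the *container* of the segment. It receives the thin amounts of the joined pieces. Spread the parts of each group other than the first of its class over the lanes of the preceding group, in proportion to their lengths.

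Join the tight pieces of a box into one further lane. It has the capacity of the box and receives the parts in these pieces. Assign the fraction $r_j$ of each big job to the pool.

Lanes, containers, pool and reserve are the *destinations*. Their number has a bound $K$ depending only on $\varepsilon$ and $N$, as we check below. Set $\omega=\varepsilon/(2K)$ and $\mu(N)=\varepsilon\omega/4$.

**R4.** Replace $f$ by a vertex of the polytope of overlaps that maximizes $\sum f_{ab}\min\{r_a,r_b\}$. Its support is a forest on the big jobs. Root every tree.

While some subtree has processing time greater than $\omega$, take a minimal such subtree, move its root entirely to the reserve, and detach the subtrees of the children. The trees obtained in the end are *clusters*. Every job that is not big is a cluster by itself.

**R5.** For each job in a cluster, divide $[0,1)$ into intervals, one for each destination, whose lengths are the fractions of the job assigned to them. The interval of the pool comes first. A number $\theta\in[0,1)$ now assigns every job of a cluster entirely to one destination. Call such an assignment an *outcome* of the cluster.

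Consider the following quantities, at most $2K$ in number:

- the processing time in each lane;
- the two coordinates of $\sum p_jv_j$ in each container;
- the area sent to the reserve;
- the processing time in the pool, and the $f$-weight of the pairs that lie in the pool.

Each of them is a sum of nonnegative contributions of the clusters. Form the linear system that asks for a convex combination of outcomes for each cluster, such that each quantity equals its expectation for uniformly distributed $\theta$. Take a basic feasible solution. A cluster with just one outcome in its combination is assigned according to that outcome. All other clusters go to the reserve.

**R6.** Run the jobs of each lane one after another. Fill the containers by Lemma 3 and move the exceptions to the reserve. In one additional box of capacity $(1,1)$, schedule first the pool by Lemma 2 and then the reserve by Lemma 1.

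**Lemma 5.** *Procedure Round runs in polynomial time. It schedules $S$ in the given boxes and an additional box of length at most*

$$\sum_j r_jp_j-\frac12\sum f_{ab}\min\{r_a,r_b\}+60\varepsilon.$$

**Proof.** In Step R1 a piece of length $t$ loses area at most $2\varepsilon t$, so the reserve gets area at most $8\varepsilon$. Afterwards an $x$-loose piece satisfies (1) with slack at least $\varepsilon\delta t$ in the first coordinate.

Replacing its parts by slots raises the first coordinate of the left-hand side by at most $(2/\delta)\eta t=\varepsilon\delta t$. It does not raise the second coordinate. So (1) remains valid, and the same holds for $y$-loose pieces.

There are at most $2(1/\eta+1)$ classes. Their first groups have total length at most $4\varepsilon$, and hence area at most $8\varepsilon$. All parts together have length at most $8/\delta$, so the number of groups is bounded in terms of $\varepsilon$. A piece has fewer than $2/\delta$ slots. This gives the bound $K$.

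A group that is not the first of its class is no longer than its predecessor, and its jobs have demands at most the type of the predecessor. A tight piece holds at most one wide job, since the fractional schedule is safe. Consequently, after Step R3 every job assigned to a lane fits its capacity, and the processing time assigned to a lane is at most its length. Summing (1) over a segment of length $\tau$ shows that the amounts in its container, of capacity $Q\ge(0,0)$, satisfy $\sum u_jv_j\le\tau Q$.

In Step R4, a cycle in the support of $f$ would be even. Its weights could then be raised and lowered alternately, in either direction, which is impossible at a vertex. So the support is a forest. The replacement does not decrease $\sum f_{ab}\min\{r_a,r_b\}$, and it suffices to prove the lemma for the new $f$.

The subtrees chosen in Step R4 are disjoint. Hence at most $4/\omega$ roots go to the reserve, with total processing time at most $\varepsilon$. Every cluster has processing time at most $\omega$. Two jobs $a,b$ of one cluster are both in the pool exactly when $\theta<\min\{r_a,r_b\}$. The pairs containing a removed root have weight at most $\varepsilon$. So the expected weight of the pairs in the pool is at least $\sum f_{ab}\min\{r_a,r_b\}-\varepsilon$.

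A cluster has polynomially many outcomes, and their probabilities solve the system of Step R5. The system has one equation for each cluster and at most $2K$ others. In a basic solution, therefore, at most $2K$ clusters use more than one outcome. Their total processing time is at most $2K\omega=\varepsilon$.

Sending these clusters to the reserve preserves all the conditions on lanes and containers. The pool has processing time at most $\sum r_jp_j$. The restriction of $f$ to the pool is an overlap of weight at least

$$\sum f_{ab}\min\{r_a,r_b\}-2\varepsilon.$$

The removed roots and clusters add area at most $4\varepsilon$ to the reserve. The containers have total length at most 4, so Lemma 3 adds at most $8\varepsilon+3K\mu(N)\le9\varepsilon$. The final reserve has area at most $29\varepsilon$, and by Lemma 1 it needs time at most $59\varepsilon$. Applying Lemma 2 to the pool completes the proof. □

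We come to the main algorithm. It tries polynomially many choices, abandons those for which a step cannot be carried out, and returns the shortest schedule found. We analyze one suitable choice.

Let $L$ be the larger of $p_{\max}$ and half the total area. By Lemma 1 we have $L\le C^*\le5L$. For $\ell>0$ put

$$\gamma(\ell)=\varepsilon\ell/2,\qquad N(\ell)=\lceil(1+\varepsilon)/\gamma(\ell)\rceil.$$

Define constants by $\ell_0=\varepsilon$ and $\ell_{h+1}=\min\{\ell_h/2,\ \mu(2N(\ell_h)+2)\}$.

**Step 1.** By trying the values $L(1+\varepsilon)^k$ as the unit of time, scale the instance so that $C^*\le1\le(1+\varepsilon)C^*$. Choose $h<1/\varepsilon$ such that the jobs with $\ell_{h+1}<p_j\le\ell_h$ have area at most $2\varepsilon$. These jobs are *medium*. Jobs with $p_j>\ell_h$ are *long*, and the rest are *short*. Put $\gamma=\gamma(\ell_h)$, $N=N(\ell_h)$ and $T=N\gamma$. Divide $[0,T)$ into $N$ boxes of length $\gamma$.

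**Step 2.** Choose a capacity $R_i=(X_i,Y_i)\le(1,1)$ for each box $i$. Each coordinate is a sum of fewer than $2/\delta$ demands for that resource, plus either zero or an integer power of $1+\varepsilon$ in $[1/(2W),1]$. Here $W$ is the least common denominator of the demands. Compute a fractional schedule of the short jobs in these boxes.

The index $h$ exists because the total area is at most 2. We have $1+\varepsilon\le T\le1+2\varepsilon$. Since $N$ is a constant and $\log W$ is bounded by the input length, Step 2 has polynomially many choices.

A *position* of a long job $j$ is a run of $\lceil p_j/\gamma\rceil$ consecutive boxes. We call the capacities *good* if the short jobs have a fractional schedule and the long jobs have positions in which they use at most $(1,1)-R_i$ in every box $i$.

**Lemma 6.** *One of the choices in Step 2 is good.*

**Proof.** Stretch an optimal schedule by the factor $1+\varepsilon$. Every job $j$ obtains a window of length $(1+\varepsilon)p_j$. For a long job this is at least $p_j+2\gamma$, so its window contains a position. Fix these positions, and let $R_i^*$ be the capacity they leave in box $i$. At any time in box $i$, the short jobs whose windows contain that time have total demand at most $R_i^*$.

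Run each wide short job $j$ in the first $p_j$ time units of its window. Process each thin short job at rate $1/(1+\varepsilon)$ throughout its window. Let $B_i$ be the coordinatewise maximum, over the times in box $i$, of the total demand of the running wide short jobs.

Each coordinate of $R_i^*-B_i$ is zero or at least $1/W$. Round the nonzero coordinates down to powers of $1+\varepsilon$ and add $B_i$. The result $R_i\le R_i^*$ is one of the choices in Step 2. If $G$ is the set of wide short jobs running at some time in box $i$, then $v(G)\le B_i$, and so

$$R_i-v(G)\ge\frac{R_i^*-v(G)}{1+\varepsilon}.$$

This leaves enough room for the thin jobs at their reduced rate. Cutting the boxes wherever a job starts or stops gives a fractional schedule. □

From now on the capacities are assumed to be good.

**Step 3.** Classify the long jobs by $\lceil p_j/\gamma\rceil$. From each class take the $4N^2$ jobs with the largest $x_j$ and the $4N^2$ jobs with the largest $y_j$, or the whole class if it is smaller. Choose positions for these jobs.

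For the other long jobs, compute a basic fractional assignment to positions such that all long jobs together use at most $(1,1)-R_i$ in every box $i$. Schedule the jobs that have a single position. Let $F$ be the set of the remaining long jobs.

The number of choices in Step 3 is a constant, and for one of them the linear program is feasible.

**Lemma 7.** *We have $|F|\le2N$. Every $j\in F$ satisfies $x_j,y_j\le1/(4N)$, and at least $\lceil p_j/\gamma\rceil$ boxes have $X_i\le1-4Nx_j$.*

**Proof.** Besides one equation for each job, the linear program has $2N$ constraints. So a basic solution splits at most $2N$ jobs.

Let $j\in F$. Its class contains $4N^2$ jobs with chosen positions whose first demand is at least $x_j$. There are at most $N$ positions, so $4N$ of these jobs share one. In every box of this position we have $4Nx_j\le1-X_i$. The same argument for the second resource gives $4Ny_j\le1$. □

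The jobs of $F$ are now scheduled after time $T$. The room beside them will be used for short jobs.

**Step 4.** Number the boxes, without moving them, so that $X_1\le\dots\le X_N$. Let $m=\max_{j\in F}\lceil p_j/\gamma\rceil$, with $m=0$ if $F$ is empty, and put $\Lambda=m\gamma$. Start all jobs of $F$ at time $T$. *Mark* the boxes $1,\dots,m$. The *twin* of a marked box $i$ is the interval $[T+(i-1)\gamma,\,T+i\gamma)$ with capacity $(X_i,\frac12)$.

**Lemma 8.** *The jobs of $F$ leave the capacity of every twin free.*

**Proof.** If $j\in F$ runs during the twin of box $i$, then $\lceil p_j/\gamma\rceil\ge i$. By Lemma 7 and the numbering of the boxes, $x_j\le(1-X_i)/(4N)$. There are at most $2N$ such jobs. Together they use at most $1-X_i$ of the first resource and at most $\frac12$ of the second. □

It remains to make the fractional schedule safe. For $k=0,1,2$, let $\varphi_k$ be the total length of the pieces in unmarked boxes that contain exactly $k$ big jobs. After the twins we open two *half boxes*. They occupy the same time interval, of length $\varphi_0/2+\varphi_1/4$, and each has capacity $(\frac12,\frac12)$.

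**Step 5.** Change the pieces as follows.

- **5.1.** From each piece with $|G|\ge2$ in a marked box, take out a job with $y_j\le\frac12$. Its part becomes a piece of its own in the twin.
- **5.2.** Cut each piece in an unmarked box into two halves.
  - If $G$ has two big jobs, take one out of the first half and the other out of the second half.
  - If $G$ has one big job, take it out of the first half. Take another job of $G$, if there is one, out of the second half.
  - If $G$ has no big job, take one job of $G$, if there is one, out of both halves.
- **5.3.** For a big job $j$, let $r_jp_j$ be the total length taken out in Step 5.2. Divide the other parts taken out in Step 5.2 evenly between the half boxes, as pieces of their own. Fill the twins and half boxes up with empty pieces.

**Step 6.** Obtain $f$ by applying Lemma 4 to the fractional schedule of Step 2, with the pieces in unmarked boxes selected. Call Round for the short jobs, with $f$ and the result of Step 5, and place its additional box after the half boxes. Append the medium jobs by Lemma 1.

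**Lemma 9.** *The input of Round in Step 6 is valid. Moreover, $r_j=q_j/2$ for every big short job, and $\sum r_jp_j=\varphi_2+\varphi_1/2$.*

**Proof.** A piece contains at most one job with $y_j>\frac12$, so Step 5.1 is possible. A job taken from box $i$ has $x_j\le X_i$ and therefore fits the twin. The parts moved to a twin have total length at most $\gamma$.

The parts moved to the half boxes are not big and have total length at most $\varphi_0+\varphi_1/2$. So they fit as well. Every piece has either lost a wide job or contains at most one, and the fractional schedule is safe.

There are at most $2N+2$ boxes, of total length at most $2T\le4$. The big short jobs have total processing time at most $2T$. All short jobs have $p_j\le\mu(2N+2)$. Finally, a big job loses exactly half of each of its parts in the unmarked boxes, which gives the two equations. □

We can now prove the main result.

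**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm for scheduling with two resources such that*

$$C^H\le(\rho(\lambda)+\varepsilon)\,C^*\le(2+\varepsilon)\,C^*.$$

*Here $\lambda C^*$ is the longest processing time of a job whose two demands are at most $\varepsilon$, and $\lambda=0$ if there is no such job. In particular, $\lambda\le p_{\max}/C^*$.*

**Proof.** The schedule is feasible by Lemmas 5, 8 and 9. The medium jobs need time at most $5\varepsilon$.

Put $Z=T-\Lambda=\varphi_0+\varphi_1+\varphi_2$ and $\psi(\varphi)=\varphi^2/(\varphi+2\Lambda)$, with $\psi(0)=0$. By Lemmas 4 and 9,

$$\sum f_{ab}\min\{r_a,r_b\}\ge\tfrac12\psi(\varphi_2).$$

Hence Lemma 5 gives

$$
\begin{aligned}
C^H&\le T+\Lambda+\Bigl(\frac{\varphi_0}2+\frac{\varphi_1}4\Bigr)+\Bigl(\varphi_2+\frac{\varphi_1}2\Bigr)-\frac{\psi(\varphi_2)}4+65\varepsilon\\
&\le T+\Lambda+\frac34Z+\frac{\varphi_2-\psi(\varphi_2)}4+65\varepsilon.
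\end{aligned}
$$

The function $\varphi-\psi(\varphi)=2\Lambda\varphi/(\varphi+2\Lambda)$ is non-decreasing, so we may replace $\varphi_2$ by $Z$. This yields

$$C^H\le2T-\frac{(T-\Lambda)^2}{4(T+\Lambda)}+65\varepsilon=T\rho(\Lambda/T)+65\varepsilon. \tag{2}$$

By Lemma 7 the jobs of $F$ have both demands at most $\varepsilon$. They are long, so $\gamma\lceil p_j/\gamma\rceil\le(1+\varepsilon)p_j$ for each of them. Therefore $\Lambda\le(1+\varepsilon)\lambda C^*\le\lambda T$. Since $\rho$ is increasing and $T\le1+2\varepsilon$, we obtain

$$C^H\le\rho(\lambda)+69\varepsilon\le(\rho(\lambda)+80\varepsilon)\,C^*.$$

Running the algorithm with an accuracy of at most $\varepsilon/80$ proves the theorem, because a smaller accuracy parameter cannot increase $\lambda$. □

The dependence on $\lambda$ comes only from the set $F$, which can be avoided when the demands have a small denominator.

**Theorem 2.** *Suppose that all demands are integer multiples of $1/W$. For every fixed $\varepsilon>0$, a schedule with $C^H\le(\frac74+\varepsilon)C^*$ can be found in time polynomial in the input length and in $W$.*

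**Proof.** Replace Step 3 by dynamic programming over the long jobs. A state records the use of both resources in each of the $N$ boxes, so there are at most $(W+1)^{2N}$ states. For good capacities this finds positions for all long jobs. Then $F$ is empty, and (2) holds with $\Lambda=0$. The rest of the proof is as before. □

For the asymptotic bound, long jobs need no special treatment. Tight pairs of big jobs can then go to the pool with their full length. Let $C^{\rm pr}\le C^*$ be the minimum makespan when preemption is allowed.

**Theorem 3.** *For every fixed $\varepsilon>0$ there are a constant $c_\varepsilon$ and a deterministic polynomial time algorithm that finds a non-preemptive schedule with*

$$C^H\le\bigl(\tfrac92-2\sqrt2+\varepsilon\bigr)\,C^{\rm pr}+c_\varepsilon\,p_{\max}.$$

*For sufficiently small $\varepsilon$ the factor is below $1.672$.*

**Proof.** By linear programming, find the least $T$ such that all jobs have a fractional schedule in one box of length $T$ and capacity $(1,1)$. A preemptive schedule gives such a fractional schedule, so $T\le C^{\rm pr}$. Scale time so that $\max\{T,\ p_{\max}/\mu(3)\}=1$.

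Select the tight pieces whose set $G$ consists of exactly two big jobs, and let $\varphi$ be their total length. Take $f$ and $q_j$ from Lemma 4, with $\Lambda=T-\varphi$, and put $r_j=q_j$. Then $\sum r_jp_j=2\varphi$.

Delete the selected pieces. Since they were tight, their thin amounts fit into a single new piece of length $\delta\varphi$ without wide jobs. Shorten the box to $T-\varphi+\delta\varphi$.

Every remaining tight piece with $|G|\ge2$ contains a wide job that is not big. Take one such job out of each of these pieces, and divide the parts evenly between two half boxes of length $(T-\varphi)/2$. The result is a safe fractional schedule in three boxes. By Lemma 5, Round gives

$$C^H\le\frac32(T-\varphi)+2\varphi-\frac{\varphi^2}{2(2T-\varphi)}+61\varepsilon.$$

With $w=2-\varphi/T$, the right-hand side equals

$$\Bigl(\frac92-w-\frac2w\Bigr)T+61\varepsilon\le\bigl(\tfrac92-2\sqrt2\bigr)T+61\varepsilon.$$

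In the original time scale, the last term is at most $61\varepsilon\,(T+p_{\max}/\mu(3))$. Choosing a smaller accuracy parameter completes the proof. □

## 3. Conclusions

For scheduling with two resources and arbitrary processing times, we have lowered the absolute ratio from 3 to $2+\varepsilon$ and the asymptotic ratio from $2+\varepsilon$ to $1.672$.

We have not obtained an absolute ratio below 2 on all instances. By Theorems 1 and 2, the remaining case involves both a superpolynomial common denominator and jobs with tiny demands that are nearly as long as the optimal schedule. It is open whether the lower bound $3/2$ can be approached, as it can for unit jobs [2] and for one resource together with machines [6]. It would also be valuable to beat the ratio 3 with an algorithm as fast and elementary as that of [7].
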